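# Robust Subspace Recovery in Subexponential Time from General Position Alone, at Any Inlier Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless robust subspace recovery in the worst case. A fraction $\alpha$ of $N$ points lies in general position on an unknown $d$-dimensional subspace of $\mathbb R^D$, and the other points are arbitrary. Tyler's M-estimator is guaranteed only when $\alpha\ge d/D$. For a hyperplane and constant $\alpha$, RANSAC needs about $\alpha^{-d}$ trials, and to our knowledge no worst-case $2^{o(d)}$ algorithm was known for any sample size. We give a randomized algorithm that recovers the subspace exactly in time $\mathrm{poly}(N)\exp(\widetilde O(d^{0.98}))$ once $N\ge\exp(\widetilde O(d^{0.98}))$. This holds for every fixed $\alpha>0$ and every $D>d$. No initialization, probabilistic model, moment bound or anti-concentration is assumed. The algorithm repeatedly normalizes the data by Tyler's estimator and passes to a random subset that is richer in inliers.

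## 1 Introduction

Robust subspace recovery (RSR) asks for a $d$-dimensional subspace $L_*\subset\mathbb R^D$ that contains a fraction $\alpha$ of a dataset. Its worst-case theory is organized around the threshold $\alpha=d/D$. Above it, points in general position are handled by the algorithms of Hardt and Moitra [16] and by Tyler's M-estimator (TME) [25, 27]. Lerman and Zhang [22] recently treated the boundary case. Below the threshold, a gap version of RSR is Small Set Expansion hard [16], and the hyperplane case is NP-hard [20].

Hyperplanes are common in computer vision, and for them the threshold allows almost no outliers. Yu, Zhang and Lerman [26] point out that it demands an inlier fraction of $8/9$ for the fundamental matrix. They also note that the standard remedy, RANSAC [12], does not scale with the dimension (see also [3]). Their subspace-constrained Tyler's estimator (STE) works below the threshold when it is well initialized. TME provably supplies such an initialization in a Gaussian model, when the inlier fraction is sufficiently close to the threshold [21, 26].

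Other approaches restrict the data. List-decoding algorithms allow small $\alpha$ and arbitrary outliers, but they need inlier distributions with sum-of-squares certificates of anti-concentration or of moment bounds [4, 18, 19, 23]. Bakshi et al. [5] extend such certificates to bounded product distributions and $\ell_p$ balls. Tensor lifting [7] uses randomly perturbed outliers and needs degree of order $D$ for a hyperplane. Gao et al. [15] make no distributional assumption, but they need a large codimension and return an approximate subspace of larger dimension.

This leaves open whether exponential cost can be avoided for hyperplanes when general position is all we know about the inliers. We show that it can, given enough points. The inlier fraction may be any positive constant, or even a small negative power of $d$. In particular, for fixed $\alpha$ and polynomial bit length, RSR in general position is solvable in time polynomial in $N$ once $N\ge\exp(d^{0.99})$. This is consistent with the hardness results above, whose instances have $\mathrm{poly}(D)$ points.

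The main obstacle is that general position gives no scale. Even after normalization by TME, only a $1/D$ fraction of the points need be visibly off the hyperplane. The other outliers can hide at many successively smaller distances, and the inliers can be nearly degenerate at all of these scales. Removing one scale per guess is no faster than RANSAC. Our main new tool is a trimmed regression whose dual solution reveals either an enriched subset or a direction that the inliers avoid, unless the regression has reproduced the inliers' own least squares fit. A small held-out sample then guides the regression through all scales.

Several ingredients have precedents. The normalization is the radial isotropic position of Barthe and Forster [6, 13], as used in [16]. Alman, Patel and Servedio [1] combine it with a lucky random guess to learn functions of halfspaces from labeled data. Our partition lemma is in the spirit of [11, 14]. We also use a variant of the FastICA update [17] and the outlier removal argument of [9]. The regression is a spectrally constrained form of least trimmed squares [24], and validation on trusted points appears in [8]. Treating a few directions differently from the rest is suggested by STE.

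The algorithm is given in §2 and its guarantees in §3. Applications follow in §4 and open questions in §5. The supplementary material contains the proofs.

## 2 The Enrichment Algorithm

We describe the algorithm for hyperplanes, $d=D-1$. The general case reduces to this one by a random projection.

### 2.1 Notation

The dataset $\mathcal X$ is a multiset of $N$ nonzero vectors. Its inliers are the $n_1$ points in $L_*$. We write $\Pi_G$ for the orthogonal projector onto $G$, $x_G=\Pi_Gx$, and $\mathbb E_P$ for the average over a finite set $P$.

The *precision* is a known number $b\ge\max(8,D,\log N)$ such that, after the points are scaled to unit length, every linearly independent subset spans a parallelotope of volume at least $2^{-b}$. For integer coordinates of $b_0$ bits, the volume condition holds with $b=O(D(b_0+\log D))$. The notation $\widetilde O$ hides factors $(\alpha^{-1}\log b)^{O(1)}$.

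We count real arithmetic operations and allow elementary functions, eigendecompositions and Gaussian sampling. Semidefinite programs are solved only approximately. To *guess* means to choose uniformly at random.

### 2.2 Tyler's Estimator as a Normalization

A proper subspace $L$ is *dense* in $X\subset\mathcal X$ if $|X\cap L|>|X|\dim(L)/D$. Submodular minimization finds a dense subspace, if there is one, in polynomial time [16].

**Lemma 1.** *If $X$ has no dense subspace, then $\mathrm{poly}(b)$ iterations of TME give an invertible linear map and a rescaling of each point after which*
$$\mathbb E_X\,xx^\top=I,\qquad D-1\le|x|^2\le2D.\tag{1}$$
*Every linearly independent subset then has least singular value at least $2^{-b_1}$, where $b_1=\mathrm{poly}(b)$.*

### 2.3 Motivation and Formulation

We look for random operations that multiply the inlier fraction by $1+g$ with probability $e^{-t}$. A ratio $t/g$ of order $D$ corresponds to the cost of RANSAC. We achieve $t/g=\widetilde O(D^{0.98})$ with three moves.

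Move 1 succeeds when the inliers have noticeably less variance than the whole set in many directions. Move 2 succeeds when they have almost no variance in some direction along which the whole set is not too heavy-tailed. Move 3 handles the remaining case, which includes the multiscale configurations.

**Algorithm 1 (one trial).** Set $X=\mathcal X$ and perform $\lceil4D\log(1/\alpha)\rceil+1$ rounds:

1. If $X$ has a dense subspace $L$, record $L$ and replace $X$ by $X\setminus L$.
2. Otherwise normalize $X$ as in (1), starting from the original coordinates. Guess a move and use it to produce a weight $W:X\to[0,1]$. Replace $X$ by $\{W>U\}$, where $U$ is uniform in $[0,1]$.

A trial ends early if a step is undefined. Its output is the list of recorded subspaces, expressed in the original coordinates.

### 2.4 Details of the Moves

The parameters are
$$\gamma=D^{-0.02},\quad k=D^{0.08},\quad m=\lceil k/\gamma\rceil,\quad p=D^{-0.12},\quad K=D^{0.26},$$
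$$\delta^2=\frac{\alpha}{1200},\quad \eta=10^{-14}\alpha^6,\quad\theta=\frac{\alpha\eta}{100},\quad\lambda=\frac{\sqrt{\eta\theta}}{30},\quad\Phi_0=\frac{\alpha\,4^{-b_1}}{2N}.$$
Let $b_2$ be the least integer with $4^{-b_2}\le\theta\Phi_0/20$. Take $\beta=\mathrm{poly}(b)$ from Lemma 2 below, and put $\Lambda=8\sqrt\beta$ and $\Lambda_*=(1+4\Lambda)^m$.

**Move 1.** Draw $h\sim N(0,I)$ and output $W=(h\cdot x)^2/(2D|h|^2)$.

**Move 2.** For nonempty $P\subset X$, define
$$\Sigma_P=\mathbb E_Pxx^\top+\delta^2I,\qquad u=\Sigma_P^{-1/2}x,\qquad S=\mathbb E_Puu^\top.$$
For nonempty $P'\subset P$, let $M=\Sigma_P^{-1/2}\Sigma_{P'}\Sigma_P^{-1/2}$ and $\mathrm{Div}(P'|P)=\operatorname{tr}M-\log\det M-D$. The *test sets* of $P$ are:

- the superlevel sets of $|u|^2$;
- the superlevel sets of $(u\cdot u')^2$, for each point $u'$ of $P$;
- the larger sign class of one function $\psi:P\to\{\pm1\}$ that maximizes $\|\mathbb E_P\psi\,(uu^\top-S)\|_F^2$ up to an absolute constant factor.

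The last objective is $\psi^\top A\psi$ for a matrix $A\succeq0$. The polynomial-time algorithm of Alon and Naor [2] finds sign vectors $\psi,\psi'$ that maximize $\psi^\top A\psi'$ up to an absolute constant factor. By Cauchy–Schwarz, one of the two is suitable.

Start with the single cell $X$. Split a cell $P$ into $P'$ and $P\setminus P'$ whenever a test set satisfies
$$\mathrm{Div}(P'|P)>K\log(e|P|/|P'|).\tag{2}$$
When no split remains, let $P$ be the cell of a random point. With probability $1/2$ set $\hat f=0$. Otherwise guess
$$\bar s\in\{\delta,2\delta,4\delta,\dots\}\cap[\delta,4\sqrt D],\qquad j\in\{1,\dots,\lceil16/\alpha\rceil\},\qquad\hat c\in\{1/D,2/D,\dots,1\}.$$
Put $\omega=256j/(\alpha\delta\bar s)$ and $\sigma=\bar sD^{-0.43}$, draw $z\sim N(0,\sigma^2I)$, and set
$$\hat f=\Sigma_P^{-1/2}\Big(Sz-\frac1{\omega\hat c}\,\mathbb E_P\big[u\sin(\omega z\cdot u)\,e^{\omega^2\sigma^2|u|^2/2}\big]\Big).\tag{3}$$
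Output $W=\mathbf 1_P\,\big(1-\tfrac12\min\{p(\hat f\cdot x)^2,1\}\big)$.

**Move 3.** This move builds an orthonormal list $e_1,\dots,e_n$, initially empty. Let $G$ be its orthogonal complement. There are two subroutines.

*Fit$(a)$, for $a\in G^\perp$ with $|a|\ge\sqrt\alpha$.* Start with $y=0\in G$. Put $r(x)=(a+y)\cdot x$. Solve the following dual pair deterministically, to duality gap $\gamma\Phi_0/2$:
$$\min\ \Phi=\mathbb E_Xwr^2\quad\text{over }w:X\to[0,1]\text{ with }\mathbb E_X(1-w)x_Gx_G^\top\preceq\theta\,\Pi_G,\tag{4}$$
$$\max\ \mathbb E_X\min(r^2,q)-\theta\operatorname{tr}Q\quad\text{over }Q\succeq0\text{ with range in }G,\quad\text{where }q(x)=x^\top Qx.$$
If $\{w\ge1/2\}$ does not span $\mathbb R^D$, record its span and end the trial. Otherwise let $v=\mathbb E_Xwr\,x_G$. If $|v|^2>\gamma\Phi$, replace $y$ by $y-v$ and repeat. If not, return $r$, $Q$, $\kappa=\operatorname{tr}Q$, and the function $\varphi$ obtained by clipping $wr$ to $[-\sqrt q,\sqrt q]$.

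*Search.* For $j=1,\dots,n$, perform the following stage.

1. Draw a fresh sample $\mathcal V$ of $\lceil C_0m^3\log b\rceil$ uniform points of $X$, with $C_0$ a large constant. Guess $l_j\in\{0,\dots,b_2+1\}$.
2. For $c\in\mathbb R^{j-1}$ write $a(c)=\sqrt\alpha\,e_j+\sum_{i<j}c_ia_i$. Set $c^0=0$.
3. For $l=0,\dots,l_j-1$, call Fit$(a(c))$ for every $c\in\frac{2^{-l}}{4m\Lambda}\mathbb Z^{j-1}$ with $\|c-c^l\|_\infty\le2\Lambda_*2^{-l}$. Let $c^{l+1}$ minimize $\max_{\mathcal V}|r|$ among these calls.
4. Set $a_j=2^{l_j}a(c^{l_j})$.

Search returns the output of one of its calls to Fit, chosen at random.

Move 3 guesses one of the following actions, at most $m+1$ times, and stops when it outputs a weight.

- (i) Sum $\lceil64pD\rceil$ random points of $X$ with random signs. Project the sum onto $G$, normalize it, and append it to the list.
- (ii) Run Search. From an orthonormal eigenbasis of $Q$, append a random vector with positive eigenvalue.
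- (iii) Run Search and output $W_1=q\,\mathbf 1\{r^2<q/2\}/(2D\kappa)$.
- (iv) Run Search, draw $h\sim N(0,I/D)$, and output
$$W_2=\frac{q+\kappa}{12D\kappa}\Big(2+e^{|F|^2/(2D)}\sin(h\cdot F)\Big),\qquad F=\frac{\sqrt\kappa\,\varphi}{q+\kappa}\,x_G.$$

Both weights lie in $[0,1]$, since $q\le2D\kappa$ and $|F|^2\le D/2$.

### 2.5 Computational Complexity

Moves 1 and 2 take time $\mathrm{poly}(N,b)$. In Fit, whenever $\{w\ge1/2\}$ spans, Lemma 1 gives $\Phi\ge\Phi_0$. An update of $y$ lowers $\mathbb E_Xwr^2$ by at least $|v|^2$, so the next value of $\Phi$ is at most $(1-\gamma/2)\Phi$. All arguments of Fit have norm at most $2^{\mathrm{poly}(b)}$. Hence Fit stops after $\mathrm{poly}(b)$ iterations.

Search makes $\exp(\widetilde O(m^2))$ calls. A trial therefore takes time $\mathrm{poly}(N)\exp(\widetilde O(D^{0.2}))$, and the number of trials dominates the total cost.

## 3 Theory

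For a sufficiently large absolute constant $C$, let
$$T=d^{0.98}\,(\alpha^{-1}\log b)^{C}.$$

**Assumption 1:** $n_1\ge\alpha N$.

**Assumption 2:** Every proper subspace of $L_*$ contains fewer than $e^{-T}n_1$ points.

Assumption 2 holds if any $d$ inliers are linearly independent and $n_1\ge de^T$. It concerns exact linear dependence only. The inliers may form tight clusters at many scales, and nothing is required of the outliers beyond the precision bound.

**Generic Theory:**

**Theorem 1.** *Let $1\le d<D$. Under Assumptions 1 and 2, a randomized algorithm running in time $e^{O(T)}\mathrm{poly}(N)$ outputs at most $2/\alpha$ subspaces of dimension $d$. With probability at least $0.9$, one of them is $L_*$.*

A list is necessary because the outliers may lie on other subspaces. If $L_*$ contains more points than every other $d$-subspace, counting points identifies it. Theorem 1 follows from a statement that does not use general position.

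**Theorem 2.** *Let $d=D-1$, and suppose only that Assumption 1 holds. A randomized algorithm running in time $e^{O(T)}\mathrm{poly}(N)$ outputs a list of proper subspaces. With probability at least $0.99$, one of them contains at least $e^{-T}N$ inliers.*

The exponent depends on the smallest volume $2^{-b}$ only through $\log b$. Thus $T=O(d^{0.99})$ even when $\alpha=d^{-c}$ and $b=\exp(d^{c})$, for a small absolute constant $c>0$.

**Corollary 1.** *Fix $\alpha>0$. Consider integer datasets whose dimension and bit length are polynomial in $d$, with $N\ge\exp(d^{0.99})$, $n_1\ge\alpha N$, and any $d$ inliers linearly independent. For all large $d$, the list of Theorem 1 is found in time $\mathrm{poly}(N)$.*

Indeed, one may take $b=\mathrm{poly}(\log N)$, and then $T=o(\log N)$.

**Theory under a probabilistic model:** Draw the inliers independently from any distribution on $L_*$ that gives zero mass to its proper subspaces. They are almost surely in general position, so Theorem 1 applies when $n_1\ge de^T$. This includes the inliers of the generalized haystack model of [26], with outliers that may be chosen after seeing them. For hyperplanes and fixed $\alpha$, the dimension-scaled SNR of [26] can be of order $1/D$.

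## 4 Applications

### 4.1 Several Subspaces and Regression

Suppose that several $d$-subspaces each satisfy Assumptions 1 and 2. The selection step in the proof of Theorem 1 keeps every such subspace that occurs as a candidate, so there are at most $2/\alpha$ of them. Pooling the candidates of $O(\log(2/\alpha))$ runs recovers them all with probability at least $0.9$. They may be hyperplanes, and the angles between them matter only through the precision.

Similarly, suppose that $y_i=\xi\cdot x_i$ for a fraction $\alpha$ of the pairs $(x_i,y_i)$, and that these $x_i\in\mathbb R^d$ are in general position and number at least $de^T$. Applying Theorem 1 to the graph of $x\mapsto\xi\cdot x$ gives exact list-decodable regression.

### 4.2 Bilinear Constraints

Let $\mathbf F\in\mathbb R^{s\times s}$ have rank at least two. Let $x$ have a density, and given $x$, let $x'$ have a density on $(\mathbf Fx)^\perp$. The lifted correspondences $\mathrm{vec}(x'x^\top)$ lie in the hyperplane $\mathrm{vec}(\mathbf F)^\perp$. They occupy a variety of dimension only $O(\sqrt d)$.

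They are nevertheless in general position almost surely. If $x'^\top\mathbf F'x=0$ with positive probability, then $\mathbf F'x$ is parallel to $\mathbf Fx$ on a set of positive measure, and hence everywhere. Comparing $x$, $y$ and $x+y$, with $\mathbf Fx$ and $\mathbf Fy$ independent, shows that $\mathbf F'$ is a multiple of $\mathbf F$.

Theorem 1 therefore covers high-dimensional analogs of the epipolar constraint. It is asymptotic and gives no practical speedup for $D=9$.

## 5 Conclusions

General position and a subexponential number of points suffice for exact RSR in subexponential time at every constant inlier fraction. The result is limited to noiseless inliers and very large samples, and we have not optimized its exponent. Natural questions are whether polynomially many points already permit time $2^{o(d)}$, what the best exponent is, and whether a comparable guarantee holds with noise.

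# Supplementary Material

## A Proofs

Until §A.6 we take $d=D-1$. We run the algorithm with $\alpha$ halved, so we may assume that the inlier fraction is at least $2\alpha$. We also assume that $D$ exceeds a large absolute constant and that $\alpha^{-1}\log b\le D^{\varepsilon_0}$ for a small absolute $\varepsilon_0>0$. Each $\widetilde O(1)$ factor below is then at most $D^{0.001}$. These two restrictions are removed in §A.6.

The function $\ell(s)=s-1-\log s$ satisfies
$$\ell(s)\ge\frac{(s-1)^2}{2\max(1,s)},\qquad s\le2+2\ell(s).\tag{5}$$
For any function $0\le Y\le1$, Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb E_{N(0,\sigma^2I)}Y\ge e^{-|z_0|^2/\sigma^2}\big(\mathbb E_{N(z_0,\sigma^2I)}Y\big)^2.\tag{6}$$

### A.1 Proof of Lemma 1

Scale the points to unit length. Tyler's energy is
$$\mathcal E(A)=D\,\mathbb E_X\log|Ax|^2-\log\det(A^\top A),\qquad \mathcal E(I)=0.$$
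Since no subspace is dense, Edmonds' description of the basis polytope [10] shows that the constant vector $D/|X|$ is a convex combination of indicator vectors of bases in $X$. Hadamard's inequality, applied to each basis, gives $\mathcal E\ge-2b$.

Let $\hat x=Ax/|Ax|$ and $M=D\,\mathbb E_X\hat x\hat x^\top$. A TME step replaces $A$ by $M^{-1/2}A$. By Jensen's inequality it lowers $\mathcal E$ by at least $-\log\det M=\sum_i\ell(s_i)$, where the $s_i$ are the eigenvalues of $M$.

If $\|M-I\|>1/D$, this decrease is at least $1/(4D^2)$. Hence $\|M-I\|\le1/D$ within $8bD^2$ steps. The points $\sqrt D\,M^{-1/2}\hat x$ then satisfy (1).

At each step, $\log\operatorname{cond}(M)$ is at most $1+\log D$ plus the decrease in energy. The final map therefore has condition number $2^{\mathrm{poly}(b)}$. The definition of $b$ gives the singular value bound. ∎

### A.2 The Effect of One Round

**Proposition 1.** *There is $T_0=\widetilde O(D^{0.98})$ with the following property. If $X$ has inlier fraction at least $2\alpha$, then for some $g\in[1/D,1]$, with probability at least $e^{-gT_0}$, one round does one of the following:*

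- *(A) It records a proper subspace containing at least a $1/(2D)$ fraction of the inliers of $X$.*
- *(B) It multiplies the inlier fraction by at least $1+g/2$ and keeps at least an $e^{-gT_0}$ fraction of the inliers.*

The proof occupies §§A.2–A.5. Suppose first that the round finds a dense subspace and (A) fails. It then removes at least a $1/D$ fraction of the points and less than a $1/(2D)$ fraction of the inliers, so (B) holds with $g=1/D$. We may now assume (1).

**Lemma 2.** *For some $\beta=\mathrm{poly}(b)$, there is a set containing at least a $1-D^{-2}$ fraction of the inliers of $X$ whose uniform distribution $\nu$ satisfies*
$$(a\cdot x)^2\le\beta\,\mathbb E_\nu(a\cdot x)^2\quad\text{for every point }x\text{ of the set and every }a\in\mathbb R^D.$$

*Proof.* Let $n'$ be the number of inliers. Repeatedly delete an inlier whose leverage $x^\top A^+x$ exceeds $\beta/n'$, where $A$ is the sum of $xx^\top$ over the remaining inliers. The final set has the stated property. Nothing is deleted if $n'\le\beta$, so assume $n'>\beta$.

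By Cauchy–Binet and Lemma 1, the logarithm of the product of the nonzero eigenvalues of $A$ stays in an interval of length $b_3=\mathrm{poly}(b)$. A deletion either lowers the rank or lowers this logarithm by at least $\beta/n'$. There are thus at most $(D+1)(1+b_3)n'/\beta$ deletions. Take $\beta=D^2(D+1)(1+b_3)$. ∎

Let $\mu$ be uniform on $X$. Then $\nu\le\mu/\alpha$. The matrix $B=\mathbb E_\nu xx^\top$ is singular, with $B\preceq I/\alpha$ and $\operatorname{tr}B\ge D-1$.

Call a random weight $W$ a *$(g,t)$-boost* if the positive part of $\mathbb E_\nu W-(1+g)\mathbb E_\mu W$ has expectation at least $e^{-t}$. By Jensen's inequality, the indicator of $X'=\{W>U\}$ is then also a $(g,t)$-boost. So, with probability at least $e^{-t}/2$,
$$\nu(X')-(1+g)\mu(X')\ge e^{-t}/2.$$
On this event $X'$ keeps an $e^{-t}/4$ fraction of the inliers. The inlier fraction grows by a factor of at least $(1-D^{-2})(1+g)\ge1+g/2$ when $g\ge1/D$. Thus (B) follows from a boost with $t=\widetilde O(gD^{0.98})$.

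Let $Z$ be spanned by the eigenvectors of $B$ with eigenvalues below $1-\gamma$. Call a unit vector $f$ *thin* if $f^\top Bf<\eta$. Call it *light* if
$$\mathbb E_\mu\big[(f\cdot x)^2\,\mathbf 1\{(f\cdot x)^2\le1/p\}\big]\ge1/2.$$
We distinguish three cases.

### A.3 First Case: $\dim Z\ge k$

Here $\|B-I\|_F\ge\gamma\sqrt k=D^{0.02}$. The variable $h^\top(B-I)h$ has mean at least $-1$ and variance $2\|B-I\|_F^2$. Its centered fourth moment is at most $15$ times its squared variance.

By Hölder's inequality, the positive part of the centered variable has mean at least a constant times its standard deviation. Paley–Zygmund then shows that, with constant probability, $h^\top(B-I)h\ge cD^{0.02}$ and $|h|^2\le2D$, for an absolute $c>0$.

For Move 1 we have $\mathbb E_\mu W=1/(2D)$ and $\mathbb E_\nu W=h^\top Bh/(2D|h|^2)$. It is therefore a $(cD^{-0.98}/4,\,O(\log D))$-boost.

### A.4 Second Case: Some Thin Vector Is Light

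**Lemma 3.** *The partition of Move 2 has entropy*
$$H=\sum_P\mu(P)\log\frac1{\mu(P)}\le\frac{D\log(1+\delta^{-2})}{K}=\widetilde O(D^{0.74}).$$
*In every final cell, for all $\psi:P\to[-1,1]$ and all $s\ge0$,*
$$\|\mathbb E_P\psi\,(uu^\top-S)\|_F^2=O(K),\tag{7}$$
$$\Pr\big(|u\cdot u'|>2\sqrt{DK}\,(2+s)\big)\le2e^{-s},\tag{8}$$
*where $u,u'$ are independent uniform points of the cell.*

*Proof.* The potential $\sum_P\mu(P)\log\det\Sigma_P$ starts at $D\log(1+\delta^2)$ and is always at least $D\log\delta^2$. A split with $\tau=|P'|/|P|$ lowers it by
$$\mu(P)\big[\tau\,\mathrm{Div}(P'|P)+(1-\tau)\,\mathrm{Div}(P\setminus P'|P)\big]\ge K\mu(P)\,\tau\log(e/\tau).$$
The same split raises $H$ by at most $\mu(P)\tau\log(e/\tau)$. This proves the entropy bound.

By convexity, it suffices to prove (7) for sign functions, and hence for the approximate maximizer used in the test. Its larger class $P'$ has $\tau\ge1/2$, so $M\preceq2I$. Up to sign, $\mathbb E_P\psi(uu^\top-S)=2\tau(M-I)$. By (5) and the failure of (2),
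$$\|M-I\|_F^2\le4\,\mathrm{Div}(P'|P)\le4K\log(2e).$$

For (8), a test set of relative size greater than $e^{-s}$ has $\mathrm{Div}<K(1+s)$. By (5), its matrix satisfies $\operatorname{tr}M\le2D+2K(1+s)$ and $\|M\|\le2+2K(1+s)$. Consequently each of the events
$$|u'|^2>2D+2K(1+s),\qquad(u\cdot u')^2>\big(2+2K(1+s)\big)|u'|^2$$
has probability at most $e^{-s}$. Since $1\le K\le D$, this gives (8). ∎

**Lemma 4.** *Let $P$ be a final cell, $f$ a unit vector, and $s_P^2=f^\top\Sigma_Pf$. Suppose that at least an $\alpha/4$ fraction of $P$ satisfies $|f\cdot x|\le\alpha^2\delta s_P/5000$. With probability $\exp(-O(D^{0.86}))$, the vector (3) satisfies*
$$\mathbb E_P\big((\hat f-f)\cdot x\big)^2\le2\delta^2(s_P^2+1).$$

*Proof.* We first specify the guesses. Take $\bar s\in[s_P,2s_P]$, and let $\omega_0=256/(\alpha\delta\bar s)$ and $J=\lceil16/\alpha\rceil$. The Fejér kernel $J^{-2}\sum_{j,j'=1}^J\cos((j-j')s)$ is nonnegative, and it is at least $1/2$ for $|s|\le1/J$. Its average at $s=\omega_0f\cdot x$ is therefore at least $\alpha/8$.

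The diagonal terms contribute at most $\alpha/16$. Hence some $\omega=j\omega_0$ with $1\le j\le J$ has
$$\bar c:=\mathbb E_P\cos(\omega f\cdot x)\ge\alpha/16.$$
Let $\hat c$ be $\bar c$ rounded up to a multiple of $1/D$. These guesses are all made with probability $1/\mathrm{poly}(D)$.

Put $\tilde f=\Sigma_P^{1/2}f$ and $\chi=\omega^2\sigma^2=\widetilde O(D^{-0.86})$. Suppose for now that $z=\tilde f+\sigma h$ with $h\sim N(0,I)$. Define
$$\Xi_u=\exp\big(i\omega\sigma h\cdot u+\chi|u|^2/2\big)-1-i\omega\sigma h\cdot u.$$
Gaussian integration gives $\mathbb E_h\,\Xi_u\overline{\Xi_{u'}}=e^{\chi u\cdot u'}-1-\chi\,u\cdot u'$. With $A=\mathbb E_P\cos(\omega f\cdot x)(uu^\top-S)$, formula (3) becomes
$$\omega\hat c\,\big(S\tilde f-\Sigma_P^{1/2}\hat f\big)=\mathbb E_P[u\sin(\omega f\cdot x)]+\omega\sigma Ah+\omega\sigma(\bar c-\hat c)Sh+\operatorname{Im}\mathbb E_P[u\,e^{i\omega f\cdot x}\,\Xi_u].$$

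Each of the four terms has mean square norm at most $1$. For the first, this follows from $S\preceq I$. The second has mean square $O(\chi K)$ by (7), and the third at most $\chi/D$.

With $Y=|u\cdot u'|$, the fourth has mean square at most $\frac12\chi^2\,\mathbb E[Y^3e^{\chi Y}]$. Since $\mathbb EY^2=\operatorname{tr}S^2\le D$, the range $Y\le D^{0.64}$ contributes at most $2D^{1.64}$ to this expectation. The remaining range contributes $o(1)$ by (8), because $\sqrt{DK}=D^{0.63}$. The fourth mean square is thus $\widetilde O(D^{-0.08})$.

With probability at least $3/4$ we therefore have
$$|S\tilde f-\Sigma_P^{1/2}\hat f|\le\frac8{\omega\hat c}\le\frac{\delta\bar s}2\le\delta s_P.$$
Also $|\tilde f-S\tilde f|=\delta^2|\Sigma_P^{-1/2}f|\le\delta$. Together these give the claimed error bound. Finally, $|\tilde f|^2/\sigma^2\le D^{0.86}$, so (6) transfers the event to the actual law of $z$. ∎

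Now let $f$ be thin and light. Call a cell *poor* if $\nu(P)<\mu(P)/2$. For any other cell put $n_P^2=\mathbb E_\nu[(f\cdot x)^2\mid P]$. At least an $\alpha/4$ fraction of such a cell has $|f\cdot x|\le2n_P$.

If $2n_P\le\alpha^2\delta s_P/5000$, Lemma 4 applies. Otherwise $\hat f=0$ has squared error at most $s_P^2\le10^8n_P^2/(\alpha^4\delta^2)$. In both cases, given the cell, Move 2 achieves
$$\mathbb E_P\big((\hat f-f)\cdot x\big)^2\le2\delta^2(s_P^2+1)+\frac{10^8n_P^2}{\alpha^4\delta^2}\tag{9}$$
with probability $\exp(-O(D^{0.86}))$.

Choose any vector satisfying (9) in each cell that is not poor, and use $f$ itself in the poor cells. Let $\zeta$ be the resulting piecewise linear function. We have $\sum\mu(P)s_P^2=1+\delta^2$, and $\sum\mu(P)n_P^2\le2\eta$ over the cells that are not poor. The choices of $\delta$ and $\eta$ give $\mathbb E_\mu(\zeta-f\cdot x)^2\le\alpha/100$. Hence
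$$\mathbb E_\nu\zeta^2\le0.03,\qquad\mathbb E_\mu\min(\zeta^2,1/p)\ge0.24.$$
The weight $W_*=1-\frac12\min(p\zeta^2,1)$ consequently satisfies
$$\mathbb E_\nu W_*-(1+p/20)\,\mathbb E_\mu W_*\ge p/20.$$

Split the left side into contributions of cells. Poor cells contribute negatively, because $1/2\le W_*\le1$. Let $t_0=100(H+1)/(\alp)$, where $\alp:=\alpha p$, so that $t_0=\widetilde O(D^{0.86})$. By Markov's inequality, the cells with $\mu(P)<e^{-t_0}$ have total $\nu$-mass at most $p/100$. The remaining cells, at most $e^{t_0}$ in number, contribute at least $p/25$.

Take the infimum over the vectors allowed by (9), separately in each cell. Some fixed cell, which is not poor and has mass at least $e^{-t_0}$, then contributes at least $pe^{-t_0}/25$ for every allowed vector. Move 2 is therefore a $(p/20,\widetilde O(D^{0.86}))$-boost. This suffices because $D^{0.86}=pD^{0.98}$.

### A.5 Third Case: $\dim Z<k$ and No Thin Vector Is Light

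In the next two lemmas, suppose that $\dim G^\perp\le m$ and that $G$ contains no thin vector. For $a\in G^\perp$, let $R_a$ be the function $(a+y)\cdot x$, $y\in G$, of least $L^2(\nu)$ norm. It is linear in $a$ and satisfies $\mathbb E_\nu R_ax_G=0$. Put $\|a\|_{\rm in}^2=\mathbb E_\nu R_a^2$.

This seminorm has a nontrivial kernel. Indeed, the normal of $L_*$ is thin, so it has a nonzero projection onto $G^\perp$, and that projection has seminorm zero.

A call Fit$(a)$ is *faithful* if it returns a function $r$ with
$$\mathbb E_\nu(r-R_a)^2\le\|a\|_{\rm in}^2/15,\qquad\text{and}\qquad\|a\|_{\rm in}\ge2^{-b_2}.$$

**Lemma 5.** *If a call is not faithful, then one of the following holds:*

1. *It achieves (A).*
2. *The eigenbasis of $Q$ has a vector $e$ with positive eigenvalue and $|\Pi_Ze|^2\ge\gamma$.*
3. *$W_1$ is a $(\gamma,\widetilde O(1))$-boost.*
4. *$W_2$ is a $(\gamma,\widetilde O(D^{0.96}))$-boost.*

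*Proof.* Every feasible $w$ satisfies $\mathbb E_\mu(1-w)|x|^2\le\theta D+m$. Thus $\mu(w<1/2)\le4\theta$ and $\nu(w<1/2)\le1/2$. If Fit records a subspace, alternative 1 follows.

Suppose instead that Fit returns. The duality gap is the sum of three nonnegative terms:
$$\mathbb E_\mu w(r^2-q)_++\mathbb E_\mu(1-w)(q-r^2)_++\big(\theta\kappa-\mathbb E_\mu(1-w)q\big).$$
The gap is at most $\gamma\Phi/2$, and the dual value is at most $\mathbb E_\mu q=\kappa$. Hence $\kappa\ge\Phi/2\ge\Phi_0/2$, the gap is at most $\gamma\kappa$, and $|v|^2\le2\gamma\kappa$. Pointwise, $(wr-\varphi)^2\le w(r^2-q)_+$. These facts give
$$\mathbb E_\mu(wr-\varphi)^2\le\gamma\kappa,\qquad|\mathbb E_\mu\varphi\,x_G|\le3\sqrt{\gamma\kappa},\qquad\mathbb E_\mu\,q\,\mathbf 1\{r^2\ge q/2\}\ge(\theta-2\gamma)\kappa.\tag{10}$$

If alternative 2 fails, then $\operatorname{tr}(Q\Pi_Z)\le\gamma\kappa$. Since $B\succeq(1-\gamma)(I-\Pi_Z)$, we may assume that
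$$\mathbb E_\nu q\ge(1-2\gamma)\kappa.\tag{11}$$

*Small inlier residual.* Suppose that $\mathbb E_\nu r^2\le\theta\kappa/8$. By (10) and (11),
$$2D\,\mathbb E_\mu W_1\le1-\theta+2\gamma,\qquad2D\,\mathbb E_\nu W_1\ge1-2\gamma-\theta/4.$$
Thus $\mathbb E_\nu W_1-(1+\gamma)\mathbb E_\mu W_1\ge\theta/(4D)$, which is alternative 3.

*Large inlier gradient.* Suppose that $\mathbb E_\nu\varphi\,(e\cdot x)\ge\lambda\sqrt\kappa$ for some unit $e\in G$. Put $\rho=12\gamma/\lambda$, and let $\overline W$ be the mean of $W_2$ when $h\sim N(\rho e,I/D)$. Then
$$12D\kappa\,\overline W=(q+\kappa)\big(2+\sin(\rho\,e\cdot F)\big).$$
Since $|\sin s-s|\le s^2$ and $\varphi^2\le q$, the right side differs from $2(q+\kappa)+\rho\sqrt\kappa\,\varphi\,(e\cdot x)$ by at most $\rho^2\kappa(e\cdot x)^2$. Therefore
$$12D\,\mathbb E_\mu\overline W\le4+3\rho\sqrt\gamma+\rho^2,\qquad12D\,\mathbb E_\nu\overline W\ge4+8\gamma-\rho^2/\alpha.$$
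It follows that $\mathbb E_\nu\overline W-(1+\gamma)\mathbb E_\mu\overline W\ge\gamma/(12D)$. As $\rho^2D=\widetilde O(D^{0.96})$, inequality (6) gives alternative 4.

*The remaining case.* Now $s^2:=\mathbb E_\nu r^2>\theta\kappa/8$ and $|\mathbb E_\nu\varphi\,x_G|<\lambda\sqrt\kappa$. Write $r=R_a+y'\cdot x$ with $y'\in G$, and put $\epsilon^2=y'^\top By'$. Then $s^2=\|a\|_{\rm in}^2+\epsilon^2$. Since $G$ has no thin vector, $|y'|\le\epsilon/\sqrt\eta$.

Substitute $r=\varphi+(wr-\varphi)+(1-w)r$ into $\epsilon^2=\mathbb E_\nu[r\,(y'\cdot x)]$. Cauchy–Schwarz, (10) and the constraint in (4) give
$$\epsilon\le\lambda\sqrt{\kappa/\eta}+\sqrt{\gamma\kappa/\alpha}+s\sqrt{\theta/(\alpha\eta)}\le s\Big(\frac{\sqrt8}{30}+\sqrt{\frac{8\gamma}{\alpha\theta}}+\frac1{10}\Big)\le\frac s4.$$
Hence $\epsilon^2\le\|a\|_{\rm in}^2/15$ and $\|a\|_{\rm in}^2\ge15s^2/16\ge\theta\Phi_0/20$. The call is faithful. ∎

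**Lemma 6.** *With probability $\exp(-\widetilde O(m^4))$, Search either achieves (A) or returns a call that is not faithful.*

*Proof.* Search makes $\exp(\widetilde O(m^2))$ calls, so it suffices to show that it makes an unfaithful one with the stated probability. If the seminorm vanishes identically, every call is unfaithful. Assume otherwise.

*A validation distribution.* On the support of $\nu$, define
$$\mathcal L(x)=\sup_{\|a\|_{\rm in}\le1}R_a(x)^2.$$
Its $\nu$-mean is the rank of the seminorm, which lies between $1$ and $m$. Lemma 2 gives $\mathcal L\le\beta$. The probability measure $\pi\propto\mathcal L\,\nu$ therefore satisfies $\pi\le(\beta/\alpha)\mu$.

For a faithful call, let $E=\{|r|\ge\|a\|_{\rm in}/4\}$. Then
$$\mathbb E_\nu[R_a^2\,\mathbf 1_{E^c}]\le(1/8+2/15)\|a\|_{\rm in}^2\le\|a\|_{\rm in}^2/2,$$
so $\pi(E)\ge1/(2m)$. If $\mathcal V$ is drawn from $\pi$, a fixed faithful call thus satisfies
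$$\|a\|_{\rm in}/4\le\max_{\mathcal V}|r|\le2\sqrt\beta\,\|a\|_{\rm in}\tag{12}$$
except with probability $e^{-|\mathcal V|/(2m)}$. The upper bound follows from Lemma 2.

*One stage.* Condition on the earlier stages, and suppose inductively that
$$\|a_i\|_{\rm in}\le1\ \ (i<j),\qquad\|c\|_\infty\le(1+4\Lambda)^{j-1}\Big\|\sum_{i<j}c_ia_i\Big\|_{\rm in}\ \text{ for all }c.\tag{13}$$
Let $c^*$ minimize $\|a(c)\|_{\rm in}$, and let $\varrho$ be the minimum.

For each $0\le l\le b_2$, consider the level-$l$ grid points within $3\Lambda_*2^{-l}$ of $c^*$ in the maximum norm. This family has $\exp(O(m^2\log b))$ members and does not depend on the fresh sample $\mathcal V$. For large $C_0$, a union bound shows that (12) holds for all its faithful members with probability at least $1/2$ when sampling from $\pi$. Under uniform sampling, the same event has probability at least $\frac12(\alpha/\beta)^{|\mathcal V|}=\exp(-\widetilde O(m^3))$. Assume that it occurs.

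We maintain the inequality $\|a(c^l)\|_{\rm in}\le2^{-l}$. It holds for $l=0$ because $B\preceq I/\alpha$. By Pythagoras and (13), it implies $\|c^l-c^*\|_\infty\le\Lambda_*2^{-l}$. All calls at level $l$ therefore belong to the fixed family, and they include a grid point nearest to $c^*$.

Suppose that $\varrho\le2^{-l}/(4\Lambda)$. We let Search execute level $l$. The grid point nearest to $c^*$ has $\|a(c)\|_{\rm in}\le2^{-l}/(2\Lambda)$. If some call at this level is unfaithful, we are done. Otherwise (12) gives $\|a(c^{l+1})\|_{\rm in}\le2^{-l-1}$, and faithfulness forces $l+1\le b_2$.

Suppose instead that $\varrho>2^{-l}/(4\Lambda)$. We end the stage by taking $l_j=l$. Then $\|a_j\|_{\rm in}\le1$, and $a_j$ is at seminorm distance more than $1/(4\Lambda)$ from the span of the earlier vectors. If $\|\sum_{i\le j}c_ia_i\|_{\rm in}\le1$, it follows that $|c_j|\le4\Lambda$ and $\|\sum_{i<j}c_ia_i\|_{\rm in}\le1+4\Lambda$. This proves (13) for the next stage.

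In either event, a suitable $l_j$ is guessed with probability at least $1/(b_2+2)$. If all stages ended without an unfaithful call, (13) would make $\|\cdot\|_{\rm in}$ a norm on $G^\perp$, which it is not. Multiplying the probabilities over at most $m$ stages proves the lemma. ∎

It remains to deal with thin vectors in $G$.

**Lemma 7.** *If $G$ contains a thin vector $f$ that is not light, then with probability $\exp(-\widetilde O(pD))$ action (i) appends a vector $e$ with $|\Pi_Ze|^2\ge1/100$.*

*Proof.* Let $E=\{(f\cdot x)^2>1/p\}$, and put
$$z_0=\mathbb E_\mu[\mathbf 1_E\,(f\cdot x)\,x_G],\qquad\tau=\mathbb E_\mu[\mathbf 1_E\,|f\cdot x|].$$
By (1), $|z_0|\le1$, $z_0\cdot f\ge1/2$, and $1/(2\sqrt{2D})\le\tau\le\sqrt p$.

Draw $\lceil64pD\rceil$ points from the density $\mathbf 1_E|f\cdot x|/\tau$ with respect to $\mu$. Let $z$ be the sample average of $\tau\operatorname{sign}(f\cdot x)\,x_G$. Then $\mathbb E|z-z_0|^2\le1/32$. With probability at least $1/2$ we have $|z-z_0|\le1/4$, and hence $e=z/|z|$ satisfies $e\cdot f\ge1/5$.

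Thinness gives $|f-\Pi_Zf|^2\le\eta/(1-\gamma)\le1/100$. Thus $|\Pi_Ze|\ge1/10$. The sampling density is at most $4D$, so using uniform points and random signs loses a factor of at most $(8D)^{\lceil64pD\rceil}$ in probability. ∎

We now follow a favorable run of Move 3. Whenever $G$ contains a thin vector, use Lemma 7. Otherwise use Lemma 6 and then the alternative supplied by Lemma 5. Alternative 2 appends a vector through action (ii), at an extra probability cost of $1/D$. The other alternatives end the move with (A) or with a boost.

The appended vectors are orthonormal, so $\sum_i|\Pi_Ze_i|^2\le\dim Z<k$. Fewer than $k/\gamma\le m$ vectors are therefore appended, and at most $100k$ of them come from Lemma 7. The run ends within $m+1$ actions. The total exponent in its probability and in the final boost is
$$100k\cdot\widetilde O(pD)+(m+1)\cdot\widetilde O(m^4)+\widetilde O(D^{0.96})=\widetilde O(\gamma D^{0.98}).$$
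This proves Proposition 1 in the third case, with $g=\gamma$. ∎

### A.6 Proofs of the Theorems

*Proof of Theorem 2.* Suppose first that $D$ is bounded or that $\alpha^{-1}\log b>D^{\varepsilon_0}$. For large $C$ we then have $T\ge D\log(2/\alpha)$, and RANSAC suffices. Draw $D-1$ points in sequence. Require each to be an inlier, and also to lie outside the current span if that span contains less than half of the inliers. Each draw succeeds with probability at least $\alpha/2$, and the final span contains at least half of the inliers.

Otherwise use Algorithm 1. We may assume $e^{-T_0}\le1/(2D)$. Put $\Psi(a)=e^{-T_0}a^{4T_0}$. For $g\le1$,
$$e^{-gT_0}\,\Psi\big((1+g/2)a\big)\ge\Psi(a).$$
Outcome (B) multiplies the inlier fraction by at least $1+1/(2D)$, so it cannot occur more than $4D\log(1/\alpha)$ times in succession.

Backward induction with Proposition 1 now gives the following. Starting from inlier fraction $a\ge2\alpha$, with probability at least $\Psi(a)$, a trial records a proper subspace containing at least a $\Psi(a)$ fraction of the inliers. For large $C$ we have $a\Psi(a)\ge e^{-T}$. Running $\lceil5e^T\rceil$ trials completes the proof. ∎

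*Proof of Theorem 1.* Apply a $(d+1)\times D$ standard Gaussian matrix $\Gamma$ to the unit-length data. Almost surely it preserves the independence of every independent subset of at most $d+1$ points. The inliers span $L_*$ by Assumption 2. Hence $\Gamma L_*$ is a hyperplane, and it contains the image of no outlier.

The volume of each such subset is multiplied by a product of at most $d+1$ chi variables. Each of these is below $\varepsilon$ with probability at most $\varepsilon$. Take a union bound over at most $(N+1)^{d+1}$ subsets, and use Markov's inequality to bound $\|\Gamma\|$ by $20D$. With probability at least $0.98$, the projected data have precision $\mathrm{poly}(b)$.

Apply Theorem 2 to the projected data, enlarging $C$ to absorb this change. One of its subspaces contains at least $e^{-T}n_1$ projected inliers. By Assumption 2 that subspace is $\Gamma L_*$. For each subspace in the list, take the span of the original points mapped into it, and retain the spans of dimension $d$. These candidates include $L_*$.

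Finally, scan the candidates. Keep one if it contains more than $\alpha N/2$ points that lie in no previously kept candidate. Fewer than $2/\alpha$ are kept. Kept subspaces other than $L_*$ cover at most $(2/\alpha)e^{-T}n_1<n_1/2$ inliers in total. Hence $L_*$ is kept. ∎
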